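# Total Variation Regularization Delays the Memorization of Noisy Labels for Stretched-Exponential Time on Separated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step methods for learning from noisy labels train a classifier and a noise transition matrix together. Their guarantees concern global optima, but for an interpolating model the global optimum can memorize the noise. We analyze instead the gradient flow of total variation regularization, coupled with the mean of the Dirichlet update of Zhang, Niu and Sugiyama (2021). We assume deterministic clean labels and separated classes of intrinsic dimension $d$.

Suppose that a Lipschitz homogeneous network of any width reaches a sufficiently large constant margin on the clean labels, with normalized margin bounded below. We prove that it then fits no wrong label until time $\exp(n^{\Omega(1)})$, while its transition matrix approaches the one computed from the clean labels. This holds for every positive regularization weight. It covers the original regularizer when the classes are balanced, and its squared version for arbitrary class priors. In the squared case the horizon is $\exp(c(n/\log n)^{1/d})$, which is optimal up to the logarithm. For local kernels, diagonally dominant noise and suitable hyperparameters, the result holds from zero initialization. In one such model, the unregularized algorithm memorizes in polynomial time and its matrix stays biased forever.

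## 1. Introduction

Why should a network that can fit every noisy label report the correct noise rates? It could just as well fit them all and declare that there is no noise.

**Background.** In the class-conditional noise model, a clean label $y$ is observed as $j$ with probability $T_{yj}$. A known $T$ can be used to correct the loss (Natarajan et al., 2013; Patrini et al., 2017). Zhang, Niu and Sugiyama (2021) proposed learning $T$ during training, to avoid relying on overconfident posterior estimates. Their method rewards the total variation between pairs of predictions and updates $T$ from a running confusion matrix.

Their consistency theorem concerns exact solutions of a constrained problem over a fixed compact model. It covers neither the confusion-matrix update nor models that interpolate the sample. For such models the clean solution need not be the global optimum, so a guarantee has to come from the training dynamics.

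**Methodology.** We expand the objective around predictions that are confident and correct. For a positive $T$, the exactly corrected loss has zero average slope there, and an arbitrarily weak ability to memorize can decide the motion. The regularizer supplies a positive slope. We show that this slope forces the Lipschitz constant of the network to grow only logarithmically in time. While that constant is small, the network cannot distinguish a mislabeled example from its neighbors. The noise therefore averages out, which keeps the slope positive.

**Our contribution.** All results concern deterministic clean labels and continuous-time training.

- Theorem 1 shows that a homogeneous network started at a clean margin avoids memorization for stretched-exponential time. It also matches the clean-label estimator of $T$, with no sample splitting. The original regularizer is covered for equal class priors, and its square for all priors.
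- Theorem 2 removes the initial margin condition for local kernels and diagonally dominant noise.
- Theorem 3 shows that without the regularizer, memorization can occur in polynomial time.
- Theorem 4 shows that the horizon for the squared regularizer is optimal up to a logarithm in the exponent.

We do not prove that a general deep network reaches the initial margin.

## 2. Problem: One-Step Training under Class-Conditional Noise

### 2.1 Data

We observe $n$ independent pairs $(x_i,\tilde y_i)$. The clean label $y_i\in\{1,\dots,K\}$ is a function of $x_i$, and $\tilde y_i$ is drawn from row $y_i$ of an unknown stochastic matrix $T$.

**Assumption 1 (Intrinsic dimension).** The classes occupy disjoint subsets $\mathcal X_1,\dots,\mathcal X_K$ of a metric space. For some $d\ge1$ and $b>0$,
$$\mathbb P\big(X\in\mathcal X_y,\ \mathrm{dist}(X,x)<r\big)\ge br^d\qquad(x\in\mathcal X_y,\ 0<r\le1).$$

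Let $\pi$ be the class prior and $\pi^n$ its empirical version. Our benchmark is the *oracle estimator*
$$T^n_{yj}=\frac{\#\{i:y_i=y,\ \tilde y_i=j\}}{\#\{i:y_i=y\}},$$
which uses the clean labels.

### 2.2 Models

The model has logits $z(x;\theta)\in\mathbb R^K$ and predictions $p_i=\mathrm{softmax}(z(x_i;\theta))$. Gradients $\nabla$ are taken in $\theta$.

**Assumption 2 (Homogeneous model).** For some $L\ge1$ and $B>0$, and every $k$,
$$|z_k(x;\theta)-z_k(x';\theta)|\le B\|\theta\|^L\,\mathrm{dist}(x,x'),$$
$$\|\nabla z_k\|\le B\|\theta\|^{L-1},\qquad\langle\nabla z_k,\theta\rangle=Lz_k.$$
The chain rule holds almost everywhere along absolutely continuous curves.

Linear models on bounded Lipschitz features qualify with $L=1$. So do bias-free fully connected ReLU networks of depth $L$ on bounded inputs, with $B$ independent of the width. For the chain rule with backpropagated gradients, see Bolte and Pauwels (2021). The model may change with $n$ as long as $L$ and $B$ are fixed.

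The *clean margin* is
$$m(\theta)=\min_i\min_{k\ne y_i}\,[z_{y_i}(x_i;\theta)-z_k(x_i;\theta)].$$

### 2.3 Training Dynamics

For $s\in\{1,2\}$, the objective is
$$J(\theta,\widehat T)=-\frac1n\sum_i\log(\widehat T^\top p_i)_{\tilde y_i}-\gamma R_s,\qquad R_s=\frac1{n^2}\sum_{i,l}d_{\rm TV}(p_i,p_l)^s .$$
The case $s=1$ is that of Zhang et al. (2021). Let $\Gamma_{kj}=\frac1n\sum_ip_{ik}\mathbf 1[\tilde y_i=j]$ be the expected confusion matrix. For a fixed $\beta>0$ we study
$$\dot\theta=-\nabla J(\theta,\widehat T),\qquad\dot A=\beta(\Gamma-A),\qquad\widehat T_{kj}=\frac{A_{kj}}{\sum_{j'}A_{kj'}},\tag{1}$$
where $A(0)$ has positive entries.

The equation for $A$ is the Dirichlet update in continuous time, after rescaling and replacing sampled quantities by their means. Ties in the total variation distance may be resolved by any subgradient. A *solution* is any absolutely continuous curve satisfying (1) almost everywhere.

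## 3. Motivation

### 3.1 The Clean Solution Need Not Be Optimal

An interpolating model can approach $p_i=e_{\tilde y_i}$ and $\widehat T=I$, where $J\le0$. At the clean solution $p_i=e_{y_i}$, $\widehat T=T^n$, we have $J\ge H(\tilde Y\mid Y)-\gamma-o(1)$. So memorization wins whenever $\gamma<H(\tilde Y\mid Y)$.

### 3.2 Exact Correction Has No Slope

For $k\ne y_i$ write $u_{ik}=p_{ik}$, and put
$$u_i=\sum_{k\ne y_i}u_{ik},\qquad\bar u=\frac1n\sum_iu_i,\qquad u_*=\max_{i,k}u_{ik}.$$
Sums and maxima over $(i,k)$ exclude $k=y_i$.

At $u=0$ and $\widehat T=T$, the loss of example $i$ has slope $1-T_{k\tilde y_i}/T_{y_i\tilde y_i}$ in $u_{ik}$. Its mean within class $y$ is
$$b_{yk}=1-\sum_{j:\,T_{yj}>0}T_{kj}\ \ge 0.\tag{2}$$
This vanishes when $T$ is positive. To first order, correct and wrong labels pull equally hard.

### 3.3 Total Variation near the Clean Solution

Let $R_s^*$ be the value of $R_s$ at $u=0$, and let $o_{il}=1-d_{\rm TV}(p_i,p_l)$.

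**Lemma 1.** Suppose all $u_i<1/2$. For $y_i\ne y_l$,
$$o_{il}=u_{iy_l}+u_{ly_i}+\sum_{k\notin\{y_i,y_l\}}\min(u_{ik},u_{lk}).$$
Moreover,
$$R_1^*-R_1=\frac2n\sum_{i,k}(\pi^n_k-\pi^n_{y_i})u_{ik}+Q_1,$$
$$R_2^*-R_2=Q_2-\frac1{n^2}\Big(\sum_{y_i\ne y_l}o_{il}^2+\sum_{y_i=y_l}(1-o_{il})^2\Big),$$
where
$$Q_1=\frac1{n^2}\sum_{i,l}\Big(\mathbf 1[y_i=y_l]\min(u_i,u_l)+\sum_{k\notin\{y_i,y_l\}}\min(u_{ik},u_{lk})\Big),\qquad Q_2=\frac2{n^2}\sum_{y_i\ne y_l}o_{il}.$$

*Proof.* The identity $o_{il}=\sum_k\min(p_{ik},p_{lk})$ gives the first formula. If $y_i=y_l$, the coordinate $y_i$ contributes $1-u_i-u_l+\min(u_i,u_l)$. Summing over pairs gives the others. ∎

Both $Q_1$ and $Q_2$ are nondecreasing and positively homogeneous of degree one in $u$. They supply the missing slope.

The lemma also explains the role of balance. Suppose $\pi^n_y>\pi^n_k$, and move a part of class $y$ of mass less than $\pi^n_y-\pi^n_k$ slightly toward $k$. Then $R_1$ *increases*. Squaring the distance removes this effect.

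## 4. Main Results

### 4.1 Persistence of the Clean Solution

Define
$$N_1=(n/\log n)^{1/(d(d+3))},\qquad N_2=(n/\log n)^{1/d}.$$

**Theorem 1 (Persistence).** Suppose Assumptions 1 and 2 hold and $\gamma>0$. Let $s=2$, or let $s=1$ with $\pi$ uniform. For every $\mu>0$ there are $M,c,C>0$ such that the following holds for large $n$, with probability at least $1-1/n$. Every solution of (1) with
$$m(\theta(0))\ge\max\{M,\ \mu\|\theta(0)\|^L\}\tag{3}$$
satisfies, for all $t\le\exp(cN_s)$:

- (a) every point of $\bigcup_y\mathcal X_y$ is assigned its clean label, so no wrong training label is fitted;
- (b) $\displaystyle\|\widehat T(t)-T^n\|\le C\,\frac{\log^d(2+t)}{1+t}$.

The constants depend only on $K,T,d,b,L,B,\gamma,\beta,\mu$ and on positive upper and lower bounds for the entries of $A(0)$.

Thus $\widehat T$ equals the oracle estimator up to $o(n^{-1/2})$ throughout $n\le t\le\exp(cN_s)$. The required margin does not grow with $n$ or with the width. Any parameter with $m(\theta)\ge\mu\|\theta\|^L>0$ satisfies (3) after rescaling. The proof is in Appendices A and B.

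The same proof applies to robust losses.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. Let $\ell(p,j)$ be twice continuously differentiable in $p$ on the simplex, with
$$\sum_jT_{yj}(\partial_k-\partial_y)\ell(e_y,j)>0\qquad\text{for all }k\ne y.$$
Then gradient flow on the empirical risk of $\ell$, started as in (3), satisfies (a) until time $\exp(cN_2)$, with the same probability.

For the mean absolute error, the condition reads $T_{yy}>T_{yk}$.

### 4.2 Training from Zero

A *local kernel model* has $z_k=\langle\theta_k,\phi(x)\rangle$, where $\|\phi\|\le B$ and $\phi$ is $B$-Lipschitz. Its kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ is nonnegative, satisfies $\kappa(x,x)\ge1$, and vanishes between different classes. An example is a smooth, nonnegative, positive definite radial kernel whose support radius is smaller than the gap between classes.

**Theorem 2 (Zero initialization).** Consider a local kernel model under Assumption 1, with $T_{yy}>T_{yk}$ for all $k\ne y$. Let $s=2$, or let $s=1$ with $\pi$ uniform. Start from
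$$\theta(0)=0,\qquad A(0)=WS_\alpha,\qquad S_\alpha=(1-\alpha)\mathbf 1\mathbf 1^\top/K+\alpha I.$$
Fix $\alpha>0$ sufficiently small, then $\gamma>0$ sufficiently small, and then $W$ sufficiently large. There are constants $t_0,c,C$ such that, for large $n$ and with probability at least $1-1/n$, (a) and (b) hold for $t_0\le t\le\exp(cN_s)$.

The prior $S_\alpha$ is nearly uniform, unlike the diagonal Dirichlet prior in the experiments of Zhang et al. (2021). The proof is in Appendix C.

### 4.3 Necessity and Optimality

**Theorem 3 (The regularizer is needed).** There is a balanced binary problem with $d=1$ and flip probability $0.1$, and a sequence of local kernel models with fixed $B$, with the following property. Initialize as in Theorem 2, but take $\gamma=0$. With probability $1-O(1/n)$, at every time $t\ge Cn^{14}$:

- all mislabeled examples of one class are fitted;
- some entry of $\widehat T(t)$ is at least $0.005$ away from that of $T$.

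The first conclusion also holds if $\widehat T$ is replaced by the oracle $T^n$ from time $t_0$ on.

On this same problem, Theorem 2 shows that a small positive $\gamma$ postpones failure beyond $\exp(c(n/\log n)^{1/4})$ for $s=1$, and beyond $\exp(cn/\log n)$ for $s=2$.

**Theorem 4 (Optimal horizon).** Let $d\ge1$ be an integer, $s=2$ and $0<\gamma\le1/20$. There are a binary problem, linear models and starting points satisfying the hypotheses of Theorem 1 with the following property. With probability bounded away from zero, (a) or (b) fails before time $\exp(C'n^{1/d})$.

These two theorems are proved in Appendix D.

## 5. Related Work

Li et al. (2021) identify $T$ without anchor points by volume minimization. Their guarantee, like that of Zhang et al. (2021), concerns exact optimizers. De Juan et al. (2026) give finite-sample guarantees through selective classification and sample splitting. These works allow stochastic clean labels, which we do not. To our knowledge, no earlier guarantee covers the joint training dynamics of $\widehat T$ and an interpolating network.

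Li, Soltanolkotabi and Oymak (2020) prove that early stopping protects wide two-layer networks on clustered data. Liu et al. (2020) establish early learning followed by memorization in a linear model. Hu, Li and Yu (2020) analyze explicit regularization in the kernel regime. We address how long the period before memorization lasts, and Theorem 1 allows the features to change.

Ghosh et al. (2017) prove robustness of population minimizers of the mean absolute error, and Corollary 1 is a dynamical counterpart. Feng et al. (2026) study why correction fails even with the true matrix. Theorem 3 exhibits one mechanism.

Our control of $\|\theta\|$ adapts the smoothed-margin argument of Lyu and Li (2020), which builds on Soudry et al. (2018). Their loss is a sum of positive terms from correctly fitted labels. Here a constant fraction of labels is never fitted during the period studied, and those labels can contribute negative terms. Positivity has to be recovered from the regularity that the argument itself provides. Our counterexamples use spiky-smooth kernels in the spirit of Haas et al. (2023).

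## 6. Conclusion

Total variation regularization was introduced to choose among equivalent factorizations of the noisy posterior. On separated classes it also has a dynamical role: it keeps training near a clean solution that need not be globally optimal, long enough to estimate $T$ at oracle accuracy. Reaching the initial margin with general networks, stochastic clean labels, and discrete-time optimizers remain open.

## References

- Bolte, J. and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*.
- de Juan, X., Mazuelas, S., Zhu, Y. and Scott, C. (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.
- Feng, C. et al. (2026). Deconstructing the failure of ideal noise correction: A three-pillar diagnosis. arXiv:2603.12997.
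- Ghosh, A., Kumar, H. and Sastry, P. S. (2017). Robust loss functions under label noise for deep neural networks. *AAAI*.
- Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- Hu, W., Li, Z. and Yu, D. (2020). Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. *ICLR*.
- Li, M., Soltanolkotabi, M. and Oymak, S. (2020). Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. *AISTATS*.
- Li, X., Liu, T., Han, B., Niu, G. and Sugiyama, M. (2021). Provably end-to-end label-noise learning without anchor points. *ICML*.
- Liu, S., Niles-Weed, J., Razavian, N. and Fernandez-Granda, C. (2020). Early-learning regularization prevents memorization of noisy labels. *NeurIPS*.
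- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mei, J., Xiao, C., Szepesvári, C. and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Patrini, G., Rozza, A., Menon, A., Nock, R. and Qu, L. (2017). Making deep neural networks robust to label noise: A loss correction approach. *CVPR*.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Zhang, Y., Niu, G. and Sugiyama, M. (2021). Learning noise transition matrix from only noisy labels via total variation regularization. *ICML*.

## Appendix A. Static Estimates

The constants $c,C$ may change from line to line. In Appendices A and B they do not depend on $n$ or $M$. Matrix norms are entrywise $\ell_1$ norms, and $\rho=\|\theta\|$. Put $r_n=(C_*\log n/n)^{1/d}$ for a large constant $C_*$.

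**Lemma 2 (The sample).** For large $n$, the following hold with probability at least $1-1/n$, simultaneously for all $1\le\Lambda\le1/r_n$.

1. $\|\pi^n-\pi\|+\|T^n-T\|\le Cr_n^{d/2}$.
2. Every point of $\mathcal X_y$ has at least $cn\Lambda^{-d}$ examples of class $y$ within distance $2/\Lambda$.
3. Let $\eta=(\Lambda r_n)^{d/(d+2)}$. If $\varphi_i>0$ and $\log\varphi_i$ is $\Lambda$-Lipschitz in $x_i$ on class $y$, then for every $j$,
$$\Big|\sum_{i:\,y_i=y}(\mathbf 1[\tilde y_i=j]-T_{yj})\varphi_i\Big|\le C\eta\sum_{i:\,y_i=y}\varphi_i.$$

*Proof.* Item 1 is Hoeffding's inequality.

For each radius $r\in\{r_n,2r_n,4r_n,\dots\}$ with $r\le1$, partition each $\mathcal X_y$ into the Voronoi cells of a maximal $r$-separated set. Each cell has diameter at most $2r$ and probability at least $b(r/2)^d$. There are $O(n)$ cells in total.

By the Chernoff and Hoeffding inequalities and a union bound, each cell contains at least $cnr^d$ examples, and its label frequencies are within $C(r_n/r)^{d/2}$ of row $y$ of $T$.

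Taking $r\in(1/(2\Lambda),1/\Lambda]$ gives item 2. For item 3 take $r\in(\eta/(2\Lambda),\eta/\Lambda]$, which is possible because $\Lambda r_n\le\eta\le1$. On each cell $\varphi$ varies by a factor $1+O(\eta)$, and the frequency error is $O(\eta)$. Summing over cells proves the claim. ∎

We work on this event from now on. Define
$$V=\frac1n\sum_{i,k}c_{ik}u_{ik}+\gamma Q_s,\qquad c_{ik}=1-\frac{T^n_{k\tilde y_i}}{T^n_{y_i\tilde y_i}}+2\gamma(\pi^n_k-\pi^n_{y_i})\mathbf 1[s=1].$$
This is the first-order part of $J(\theta,T^n)$ at $u=0$.

Let $\lambda_{ik}=\partial V/\partial u_{ik}$, with ties resolved as in (1), and let $g=\sum_{i,k}\lambda_{ik}\nabla u_{ik}$. Homogeneity gives $\sum_{i,k}\lambda_{ik}u_{ik}=V$. Also $\dot V=\langle g,\dot\theta\rangle$ almost everywhere, because two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

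**Lemma 3 (Positivity and radial gradient).** There are $C_0\ge2$ and $c_0>0$ with the following property. If $\Lambda:=C_0(1+\rho^L)\le c_0N_s$ and all $u_i<1/2$, then
$$c\Lambda^{-d}\bar u\le V\le C\bar u,\qquad u_*\le C\Lambda^d\bar u,\tag{4}$$
$$-\langle g,\theta\rangle\ge LV\big(\log(1/V)-C\log\Lambda\big).\tag{5}$$

*Proof.* Let $H_i\le\log K$ be the entropy of $p_i$, and put
$$\omega_{ik}=\log(u_*/u_{ik})+1+\log K-H_i\ \ge1.$$
Log-probabilities and entropy are Lipschitz functions of the logits. For large $C_0$, the functions $\log u_{ik}$, $\log u_i$ and $\log(u_{ik}\omega_{ik})$ are therefore $\Lambda$-Lipschitz on each class.

Item 2 of Lemma 2 gives $u_*\le C\Lambda^d\bar u$ and $Q_1\ge c\Lambda^{-d}\bar u$. Lemma 1 gives $Q_2\ge\frac4n\sum_{i,k}\pi_k^nu_{ik}\ge c\bar u$. Hence $\gamma Q_s\ge\sigma\bar u$, where $\sigma=c\Lambda^{-d}$ for $s=1$ and $\sigma=c$ for $s=2$.

Write $c_{ik}=b_{y_ik}+\xi_{ik}$, with $b_{yk}$ from (2). By item 1, and by balance when $s=1$,
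$$\xi_{ik}=-\sum_{j:\,T_{y_ij}>0}(\mathbf 1[\tilde y_i=j]-T_{y_ij})\frac{T_{kj}}{T_{y_ij}}+O(\eta).$$
So item 3 gives, for both $\varphi_{ik}=u_{ik}$ and $\varphi_{ik}=u_{ik}\omega_{ik}$,
$$\Big|\sum_{i,k}\xi_{ik}\varphi_{ik}\Big|\le C\eta\sum_{i,k}\varphi_{ik}\le\frac\sigma2\sum_{i,k}\varphi_{ik}.\tag{6}$$
The last inequality holds for small $c_0$. For $s=2$ it requires $\Lambda r_n$ to be small, and for $s=1$ it requires $\Lambda^{d+3}r_n$ to be small. These requirements determine $N_s$.

Since $b_{yk}\ge0$, we obtain $V\ge\sigma\bar u/2$. The bound $V\le C\bar u$ is immediate, which proves (4).

By Assumption 2, $-\langle\nabla u_{ik},\theta\rangle=Lu_{ik}(\log(1/u_{ik})-H_i)$. Therefore
$$-\langle g,\theta\rangle/L=\big(\log(1/u_*)-1-\log K\big)V+\sum_{i,k}\lambda_{ik}u_{ik}\omega_{ik}.$$
Monotonicity of $Q_s$ gives $\lambda_{ik}\ge\xi_{ik}/n$. Jensen's inequality gives
$$\frac1n\sum_{i,k}u_{ik}\omega_{ik}\le\bar u\big(1+\log K+\log(Ku_*/\bar u)\big)\le C\bar u\log\Lambda.$$
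By (6), it follows that $\sum_{i,k}\lambda_{ik}u_{ik}\omega_{ik}\ge-CV\log\Lambda$. Finally, $u_*\le C\Lambda^{2d}V$ by (4), which proves (5). ∎

## Appendix B. Proof of Theorem 1

Let $\Gamma^n=\mathrm{diag}(\pi^n)T^n$ and $a=\|A-\Gamma^n\|$. Since $\|\Gamma-\Gamma^n\|\le2\bar u$,
$$\dot a\le\beta(2\bar u-a),\qquad\|\widehat T-T^n\|\le Ca.\tag{7}$$

As long as all $u_i<1/2$, we have $\Gamma_{yj}\ge c$ whenever $T_{yj}>0$. Hence $(\widehat T^\top p_i)_{\tilde y_i}\ge c$, and Lemma 1 gives
$$\frac{\partial J}{\partial u_{ik}}=\lambda_{ik}+O\Big(\frac{a+u_*}n\Big),\qquad\lambda_{ik}=O(1/n).$$
Using $\|\nabla u_{ik}\|\le2B\rho^{L-1}u_{ik}$, we obtain
$$\|\dot\theta\|+\|g\|\le C\bar u\rho^{L-1},\qquad\|\dot\theta+g\|\le C(a+u_*)\bar u\rho^{L-1}.\tag{8}$$

Put $m_0=m(\theta(0))$. Below, $M$ is taken sufficiently large.

**Step 1: the matrix settles before the network moves.** While $\|\theta-\theta(0)\|\le e^{-m_0/4}$, we have $\rho^L\le2m_0/\mu$, and every logit has changed by at most $1$. Thus $\bar u\le Ce^{-m_0}$, and (8) gives $\|\dot\theta\|\le Cm_0e^{-m_0}$. These bounds therefore last at least until time $e^{m_0/2}$. During this period,
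$$\bar u\le C/(1+t),\qquad m(\theta)\ge c(1+\rho^L).\tag{9}$$

Fix a small $c_1>0$. If $m_0\ge c_1N_s/4$, this period covers the required horizon, and we go to Step 3.

Otherwise, let $t_1=m_0/\beta\le e^{m_0/2}$. Lemma 3 applies at $t_1$, so $V>0$ there. Put $h=\log(1/V)$. By (4) and (7), at time $t_1$,
$$m_0-C\le h\le m_0+C\log m_0,\qquad\rho^L\le4h/\mu,\qquad a\le Ce^{-m_0}\le\tfrac12e^{-h/2}.$$

**Step 2: the norm grows logarithmically.** Consider the maximal interval starting at $t_1$ on which all $u_i<1/2$ and
$$m_0/2\le h\le c_1N_s,\qquad\rho^L\le8h/\mu,\qquad a\le e^{-h/2}.\tag{10}$$
We show that it can end only when $h=c_1N_s$.

On this interval $\Lambda\le Ch\le c_0N_s$, so Lemma 3 applies. It gives
$$\bar u\le Ch^de^{-h},\qquad u_*\le Ch^{2d}e^{-h},\qquad\|g\|\ge\frac{LV(h-C\log h)}{\rho}\ge cV.\tag{11}$$
In particular, all $u_i<1/4$. By (8), we have $\|g\|\le Ch^{d+1}V$ and
$$\|\dot\theta+g\|\le Ch^{d+1}e^{-h/2}V\le\|g\|/h.$$
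Hence $\dot h=-\langle g,\dot\theta\rangle/V$ lies between $(1-1/h)\|g\|^2/V$ and $(1+1/h)\|g\|^2/V$. Consequently
$$ce^{-h}\le\dot h\le e^{-h/2},\tag{12}$$
and $h$ increases.

Next, (11) gives
$$\frac{d}{dt}\log\rho^L\le\Big(1+\frac1h\Big)\frac{L\|g\|}{\rho}\le\Big(1+\frac1h\Big)\frac{\|g\|^2}{V(h-C\log h)}\le\Big(\frac1h+\frac{C\log h}{h^2}\Big)\dot h.$$
The integral of $h^{-2}\log h$ over $[M/2,\infty)$ is small. So $\rho^L/h$ grows by a factor of at most $3/2$, and it stays below $6/\mu$.

Finally, by (7),
$$\frac d{dt}\big(ae^{h/2}\big)\le2\beta\bar ue^{h/2}-(\beta-\dot h/2)\,ae^{h/2}.$$
By (11) and (12), this is negative whenever $ae^{h/2}\ge1/2$. So the last bound in (10) also stays strict.

The interval therefore ends only when $h=c_1N_s$. Since $h(t_1)\le c_1N_s/2$, the upper bound in (12) shows that this takes time at least $e^{c_1N_s/2}$. The lower bound gives $e^h\ge c(1+t)$. Together with (11), throughout the interval,
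$$\bar u\le C\frac{\log^d(2+t)}{1+t},\qquad m(\theta)\ge h/2\ge c(1+\rho^L).\tag{13}$$

**Step 3: conclusion.** Inserting (9) and (13) into (7) and integrating proves (b).

By item 2 of Lemma 2, each $x\in\mathcal X_y$ is within $2r_n$ of an example of class $y$. Its margin is therefore at least $c(1+\rho^L)-4B\rho^Lr_n>0$. This proves (a). ∎

*Proof of Corollary 1.* Take $V=\frac1n\sum_{i,k}c_{ik}u_{ik}$ with $c_{ik}=(\partial_k-\partial_{y_i})\ell(e_{y_i},\tilde y_i)$. The class means of these coefficients are positive, so Lemma 3 holds with a constant $\sigma$. The bounds (8) hold with $a=0$. The rest is unchanged. ∎

## Appendix C. Proof of Theorem 2

Let $W_1$ be a large constant and put $t_0=\beta^{-1}\log(W/W_1)$. On $[0,t_0]$ the prior has weight at least $W_1$, so $\widehat T=S_\alpha+O(1/W_1)$. The entries of $A(t_0)$ have positive upper and lower bounds that do not depend on $W$.

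**Lemma 4 (Reaching the margin).** Choose $\alpha$ small, and then $\gamma_0$ and $1/W_1$ small. For $0\le\gamma\le\gamma_0$, every large fixed $t_0$, and large $n$,
$$m(\theta(t_0))\ge\tfrac12\log t_0,\qquad\|\theta(t_0)\|\le C\log t_0,$$
where $C$ does not depend on $t_0$.

*Proof.* The flow is
$$\dot\theta_k=\frac1n\sum_i\phi(x_i)\,p_{ik}\big(v_{ik}-\langle p_i,v_i\rangle\big),\qquad v_{ik}=\frac{\widehat T_{k\tilde y_i}}{(\widehat T^\top p_i)_{\tilde y_i}}+O(\gamma).$$
The $v_{ik}$ are bounded, so $\|\dot\theta\|\le C\bar u$.

Obtain $\bar v_{ik}$ by replacing the first term of $v_{ik}$ with $\sum_jT_{y_ij}\widehat T_{kj}/(\widehat T^\top p_i)_j$. For $y=y_i\ne k$,
$$\bar v_{iy}-\bar v_{ik}=\alpha K(T_{yy}-T_{yk})+O(\alpha^2+\gamma+1/W_1)\ge\delta>0.$$

Replacing $v$ by $\bar v$ changes the velocities of the logits by $o(1)$, uniformly on $[0,t_0]$. Indeed, the difference is an average of centered label indicators times bounded Lipschitz functions of $x_i$. Item 3 of Lemma 2 applies after adding a constant to these functions.

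For an example $l$ of class $y$, let $m_{lk}=z_y(x_l)-z_k(x_l)$. Then
$$\dot m_{lk}=\frac1n\sum_{i:\,y_i=y}\kappa(x_l,x_i)\Big[(p_{iy}-p_{ik})\big(\bar v_{iy}-\langle p_i,\bar v_i\rangle\big)+p_{ik}(\bar v_{iy}-\bar v_{ik})\Big]+o(1).$$
While all margins exceed a small negative constant, the bracket is at least $\delta p_{ik}/2$. This monotonicity is familiar from softmax policy gradients (Mei et al., 2020).

We have $\kappa\ge1/2$ near the diagonal, and the logits are bounded on $[0,t_0]$. So the main term is bounded below by a positive constant depending on $t_0$, and for large $n$,
$$\dot m_{lk}\ge\frac{\delta}{4n}\sum_i\kappa(x_l,x_i)p_{ik}.\tag{14}$$
The margins therefore increase from zero, and (14) holds on all of $[0,t_0]$.

Partition each class into a constant number of cells $P$ within which $\kappa\ge1/2$. For $k$ different from the class of $P$, let $I_{Pk}(t)=\int_0^t\frac1n\sum_{i\in P}p_{ik}$. By (14), $m_{lk}\ge cI_{Pk}$ for $l\in P$. Thus $\dot I_{Pk}\le e^{-cI_{Pk}}$, and $I_{Pk}\le C\log(2+t)$. Summing over $P$ and $k$ gives $\|\theta\|\le C\log(2+t)$.

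The margins are therefore $C\log t_0$-Lipschitz. Apply (14) and item 2 of Lemma 2 at the smallest margin. This gives $\dot m\ge ce^{-m}/\log^dt_0$, so
$$e^{m(\theta(t_0))}\ge ct_0/\log^dt_0\ge\sqrt{t_0}.\qquad∎$$

By the lemma, $\theta(t_0)$ satisfies (3) for large $W$, with $\mu$ independent of $W$. Applying Theorem 1 from time $t_0$ proves Theorem 2. ∎

## Appendix D. Proofs of Theorems 3 and 4

Both examples have two equally likely classes, uniform on unit balls of $\mathbb R^d$ whose centers $x^{(1)},x^{(2)}$ are distance $4$ apart. Labels flip with probability $0.1$.

Let $w=n^{-3}$. Let $\psi\ge0$ be smooth, with unit $L^2$ norm and support in the ball of radius $1/2$. Put $\psi_x=w^{-d/2}\psi((\cdot-x)/w)$. We use the features
$$\phi(x)=\big(\chi(x)e_y,\ w\psi_x\big)\qquad(x\in\mathcal X_y),$$
where $\chi$ is a Lipschitz function with values in $[1,2]$, specified below. These are local kernel models with $B$ independent of $n$.

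With probability $1-O(1/n)$, the examples are more than $w$ apart, so the $\psi_{x_i}$ are orthonormal. Let $m_i$ be the clean margin of example $i$, and put $f_i=-n\,\partial J/\partial m_i$ and $\varepsilon=w^2/n=n^{-7}$. Then
$$\dot m_i=\frac2n\chi(x_i)\sum_{l:\,y_l=y_i}\chi(x_l)f_l+2\varepsilon f_i.\tag{15}$$

Write $\bar y$ for the other class, $a_y=\widehat T_{y\bar y}$, $D=1-a_1-a_2$, and $\tau=1/(1+e^m)$. In class $y$, the cross-entropy contributes $f^+$ to $f_i$ if the label is correct and $-f^-$ otherwise, where
$$f^+=\frac{D\tau(1-\tau)}{1-a_y-D\tau},\qquad f^-=\frac{D\tau(1-\tau)}{a_y+D\tau}.$$
If $a_1,a_2<1/2$, then
$$D\tau(1-\tau)\le f^\pm,\qquad f^+\le2D\tau,\qquad f^-\le2D(1-\tau).\tag{16}$$

### D.1 Proof of Theorem 3

Take $d=1$, $\chi=1$ and $\gamma=0$. Let $\nu_y=0.1+o(1)$ be the empirical flip rates. By symmetry and uniqueness, the correctly labeled examples of class $y$ share a margin $m_y^+$, and the mislabeled ones share a margin $m_y^-$. Equation (15) becomes
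$$\dot m_y^\pm=2\pi_y^n\big[(1-\nu_y)f_y^+-\nu_yf_y^-\big]\pm2\varepsilon f_y^\pm.$$
The gap $\Delta_y=m_y^+-m_y^-$ starts at zero and increases while $D>0$. By Lemma 4, at time $t_0$ all margins lie in $(\log3,C)$ and $a_y\le1/2-c$.

**Step 1: an invariant region.** We claim that $\tau_y^+\le1/4$ and $a_y\le1/2-c$ at all later times. In particular, $D\ge c$.

At $\tau_y^+=1/4$, (16) gives $f_y^+\ge3D/16$ and $f_y^-\le3D/2$. Hence $\dot m_y^+>0$ there. Moreover,
$$\frac{\Gamma_{y\bar y}}{\Gamma_{yy}}=\frac{\pi_y^n\nu_y(1-\tau_y^-)+\pi^n_{\bar y}(1-\nu_{\bar y})\tau_{\bar y}^+}{\pi_y^n(1-\nu_y)(1-\tau_y^+)+\pi^n_{\bar y}\nu_{\bar y}\tau_{\bar y}^-}\le\frac{0.325}{0.675}+o(1)<\frac12.\tag{17}$$
Each row of $A$ is a positive combination of its value at $t_0$ and the corresponding later rows of $\Gamma$. So $a_y\le\max\{a_y(t_0),1/3\}$, which proves the claim.

**Step 2: a gap opens.** Fix a large constant $G$, and suppose both gaps are at most $G$ on $[t_0,t]$. On this interval $\tau_y^-\le1-c$, $a_y\ge c$ and $\dot\Delta_y\ge c\varepsilon\tau_y^-$. Using (7) for the second bound,
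$$\int_{t_0}^t(\tau_1^-+\tau_2^-)\le C/\varepsilon,\qquad\int_{t_0}^t|a_y-\nu_y|\le C/\varepsilon.\tag{18}$$

Since $\tau_y^+\le\tau_y^-$,
$$\dot m_y^-\le2\pi_y^nD\tau_y^-\left[\frac{1-\nu_y}{1-a_y-D\tau_y^+}-\frac{\nu_y(1-\tau_y^-)}{a_y+D\tau_y^-}\right]\le C\tau_y^-\big(|a_y-\nu_y|+\tau_y^-\big).$$
The last step uses that the bracket vanishes at $a_y=\nu_y$ and $\tau_y^\pm=0$. This is the missing slope of Section 3.2.

Multiply by $e^{m_y^-}$ and integrate, using (18). This gives $e^{m_y^-}\le C/\varepsilon$, so $\tau_y^-\ge c\varepsilon$. Then (18) forces $t\le C/\varepsilon^2$. Hence some class $y$ reaches $\Delta_y=G$ by time $C/\varepsilon^2$, and $e^{m_y^-}\le C/\varepsilon$ at that moment.

**Step 3: memorization.** From then on $\Delta_y\ge G$.

If $m_y^-\ge-G/3$, then (16) gives $f_y^+/f_y^-\le8e^{-G/3}$, so $\dot m_y^-\le-ce^{-|m_y^-|}$.

If $m_y^+\le G/3$, then $m_y^-\le-2G/3$ and $f_y^-/f_y^+\le8e^{-G/3}$, so $\dot m_y^+\ge c$.

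After a further time $C/\varepsilon$, we therefore have $m_y^-\le-G/3$ and $m_y^+\ge G/3$ permanently. All wrong labels of class $y$ are fitted. Steps 1–3 apply equally if $a_1,a_2$ are fixed at $\nu_1,\nu_2$ from time $t_0$ on.

**Step 4: bias.** Apply the identity in (17) to row $\bar y$. With $q=1-\tau_{\bar y}^+\in[3/4,1]$,
$$\frac{\Gamma_{\bar yy}}{\Gamma_{\bar y\bar y}}\le\frac{0.1q}{0.9q+0.1}+O(e^{-G/3})+o(1)\le0.101.$$
The matrix $A$ forgets its past at rate $\beta$. So after a further constant time, $a_{\bar y}\le0.095$ permanently. The total time is $O(\varepsilon^{-2})=O(n^{14})$. ∎

### D.2 Proof of Theorem 4

Take $\chi(x)=1+\|x-x^{(y)}\|$ on $\mathcal X_y$. Start with margin function $M\chi$, represented by opposite logits with no component along the spikes. Then $\|\theta(0)\|=M$, and (3) holds with $\mu=1$.

For examples of class $1$, put $d_i=\|x_i-x^{(1)}\|$. By (15), $m_i=v(1+d_i)+\zeta_i$, where $\zeta_i(0)=0$ and
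$$\dot v=\frac2n\sum_{i:\,y_i=1}(1+d_i)f_i,\qquad\dot\zeta_i=2\varepsilon f_i.$$

Let $r=n^{-1/d}$. With probability bounded away from zero, exactly one example $i_0$ lies within $2r$ of $x^{(1)}$, it has $d_{i_0}\le r$, and it is mislabeled.

Put $v_1=C_1/r$. The expectation of $\sum_{i:\,y_i=1}e^{-v_1d_i/2}$ is $O(C_1^{-d})$. For any fixed $\delta>0$, Markov's inequality with a large $C_1$ lets us also assume that
$$\sum_{i\ne i_0:\,y_i=1}e^{-v_1(d_i-r)}\le\delta,\tag{19}$$
still with probability bounded away from zero.

Suppose that (a) and (b) hold. Up to any constant time, $v=O(1)$ and all $|\zeta_i|\le1$. After a large constant time, (b) puts $\widehat T$ close to $T$, so $D\ge0.7$ and $a_y\ge0.05$. By (a), all $\tau_i\le1/2$.

The regularizer changes $f_i$ by at most $4\gamma\tau_i(1-\tau_i)$. Hence $c\tau_i\le|f_i|\le C\tau_i$, and $f_i$ is positive exactly when the label is correct. It follows that $\zeta_i\ge-1$ for correctly labeled examples, and $\zeta_{i_0}\le1$.

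At $v=v_1$, the negative term $f_{i_0}$ has magnitude at least $ce^{-v_1(1+r)}$. By (19), the positive terms sum to at most $C\delta e^{-v_1(1+r)}$. For small $\delta$ we get $\dot v<0$ there, so $v$ never exceeds $v_1$.

Therefore $\dot\zeta_{i_0}\le-c\varepsilon e^{-2v_1}$. The margin $m_{i_0}$ becomes negative within time $Cv_1e^{2v_1}/\varepsilon\le\exp(C'n^{1/d})$, which contradicts (a). ∎
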